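# HOW MANY ROUTES SURVIVE TRAINING?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many routes can survive training in a linear network on a directed acyclic graph. If the predictor has rank $k$, every stable state keeps at most $k(k+1)/2$ independent routes, for any graph, widths and loss. Weight decay therefore prunes a sparse network to a size that does not depend on its width, from almost every initialization. The bound is attained for every $k$. On series–parallel graphs of equal depth, branches divide the singular modes among themselves and every stable state has minimum norm. A Wheatstone bridge breaks this separation: weaker modes can cross occupied routes by cancellation, as augmenting paths do in a maximum flow. For ReLU networks, we bound the number of routes by the number of predictions plus the number of kinks. Four samples can then support exponentially many routes in the depth.

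## 1 Introduction

A network with many ways to carry a signal often finishes training with few of them in use. Anonymous (2026) explain this for linear networks with positive scalar weights, one input, one output and paths of equal length. There, each stable state is a chain once twin vertices are merged, and it has the least norm for its output. Matrix and ReLU networks are left to experiment. We ask what remains of this collapse when a network must carry several signals at once.

A natural guess is that each singular mode selects its own chain, so that rank $k$ leaves $k$ routes. We show that modes do separate on series–parallel graphs of equal depth, but that the guess fails in general, already for $k=2$. The exact bound is $1+2+\dots+k$. It holds with signed matrix weights, skip connections and arbitrary losses, and chain collapse is the case $k=1$.

We construct states that attain the bound by superposing systems of $1,2,\dots,k$ disjoint paths. These states attract open sets of initializations, although their squared norm can approach $(k+1)/2$ times the minimum. We then treat gated and ReLU networks. With fixed gates, the number of routes remains bounded by the size of the task. ReLU kinks can make it exponential in the depth.

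## 2 DAG Networks and Stable States

Let $\Gamma$ be a finite simple directed acyclic graph (DAG) with one input vertex and one output vertex. Each edge lies on a path between them, and $L$ is the length of the longest such path. Each vertex carries a Euclidean space, and each edge $e$ carries a trainable matrix $w_e$. The predictor $F=F_w$ is the sum of the matrix products along all input–output paths. A hidden vertex may be split into its coordinates, so the model includes arbitrary sparsity patterns between hidden neurons. We use the Frobenius norm and inner product.

**Routes.** The *capacity* of an edge is $r_e=\|w_e\|^2$. An edge is *live* if $r_e>0$, and a vertex is live if it meets a live edge. An *antichain* $\mathcal A$ is a set of live hidden vertices, no two joined by a directed path of live edges. Let $S_{\mathcal A}$ have a row for each $u\in\mathcal A$ and a column for each hidden vertex $v$. Its entry is the capacity of the edge joining $u$ and $v$, in either direction, or zero if there is none. The *route number* is

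$$\rho(w)=\max_{\mathcal A}\ \operatorname{rank}S_{\mathcal A}.$$

For example, $q$ internally disjoint paths of length at least three have $\rho=q$. Splitting a vertex into twins that share its edges proportionally adds no route.

**Stability.** We call $w$ *stable* if, for some matrix $\Lambda$, the function

$$\mathcal L(w)=\tfrac12\|w\|^2-\langle\Lambda,F_w\rangle$$

is stationary at $w$ and has a positive semidefinite Hessian on $\ker dF_w$. This second-order condition covers both trained networks and locally optimal ones (Appendix A).

**Proposition 1 (Sources of stable states).**

*(a) Let $J(w)=\ell(F_w)+\frac\lambda2\|w\|^2$, with $\lambda>0$ and $\ell$ real analytic and bounded below. Gradient flow on $J$ always converges. From almost every initialization, its limit is stable.*

*(b) Suppose $w$ locally minimizes the norm among weights with the same predictor. Then $w$ is stable once the input and output spaces are restricted to the row and column spaces of $F_w$. This restriction changes no capacity.*

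Part (b) applies to every local solution of a maximum-margin problem.

## 3 The Route Bound

Write $N_k=k(k+1)/2$.

**Theorem 1 (Route bound).** *Every stable state whose predictor has rank $k$ satisfies*

$$\boxed{\rho(w)\le N_k.}\tag{1}$$

Appendix B gives the proof, which combines two variations. Rescaling the vertices of an antichain changes both the predictor and the squared norm linearly. If the predictor stays fixed, stability forces the rescaling to preserve balance at every neighboring vertex. This bounds $\rho$ by $k^2$. A rescaling that changes the predictor by a skew matrix can be undone by rotating the input and output, with a strict gain at second order. Stability excludes such rescalings, which removes another $k(k-1)/2$ dimensions.

**Memory and pruning.** Suppose all paths have length $L$, and group the vertices into layers. Choose an edge between layers $i$ and $i+1$ with probability proportional to its capacity, and call its endpoints $X_i,X_{i+1}$. Their mutual information is the measure of routing memory in Anonymous (2026), whose free energy is half its sum over layers.

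**Corollary 1.** *Let $w$ be stable, with a predictor of rank $k\ge1$.*

*(a) If all paths have equal length, then $I(X_i;X_{i+1})\le\log N_k$ for every $i$.*

*(b) Suppose each hidden vertex has at most $\Delta$ hidden predecessors and at most $\Delta$ hidden successors. Then $\Delta N_k$ input–output paths cover all hidden vertices that have a live edge to or from another hidden vertex.*

For $k=1$, part (a) makes adjacent layers independent, which is chain collapse. Part (b) gives exact sparsity from a quadratic penalty. Consider a layered linear classifier with ten outputs, depth at least three and $\Delta=4$. By Proposition 1, weight decay almost surely leaves at most 220 live neurons in each hidden layer, however wide the layers are.

## 4 Series–Parallel Graphs: Modes Separate

A graph is *series–parallel* if it is built from single edges by two operations on blocks. Series composition identifies the output of one block with the input of another. Parallel composition identifies their inputs and their outputs. Vertex dimensions are arbitrary.

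**Theorem 2 (Specialization).** *Let $\Gamma$ be series–parallel, with all paths of length $L$. Every stable state satisfies*

$$\|w\|^2=L\sum_i\sigma_i(F)^{2/L}.\tag{2}$$

*Whenever two blocks of depth at least three are composed in parallel, their maps have orthogonal row spaces and orthogonal column spaces.*

No product of $L$ matrices equal to $F$ has a smaller sum of squared norms than (2) (see Dai et al., 2021). Thus every stable state has globally minimal norm for its predictor, and deep parallel branches never share a mode. Appendix C proves the theorem without assuming aligned initialization or distinct singular values.

## 5 Interference and Augmenting Paths

The Wheatstone bridge is the basic obstruction to being series–parallel (Duffin, 1965). It also breaks the conclusion of Theorem 2.

**Two modes on three routes.** Attach scalar neurons $u_1,u_2$ to the input and $v_1,v_2$ to the output. Connect $u_1$ to $v_1$, $u_1$ to $v_2$, and $u_2$ to $v_1$ by disjoint paths. Suppose their gains form the matrix

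$$G=\begin{pmatrix}g_1&g_2\\ g_2&0\end{pmatrix},\qquad g_2\ll g_1.$$

The strong mode uses the bridge $u_1\to v_1$, which meets both other routes. The weak mode enters at $u_2$ and is cancelled at $v_1$ by a copy sent through $u_1$. That copy leaves through $v_2$, with net gain $g_2^2/g_1$. In effect, the weak mode crosses the bridge backward, like an augmenting path (Ford and Fulkerson, 1956). We now show that such arrangements can be stable.

**Stable states from path systems.** Let $H$ be a DAG of scalar neurons with no isolated vertex. A *$j$-system* is a set of $j$ vertex-disjoint paths from sources to sinks of $H$. Form $\Gamma_d$ by replacing each edge of $H$ with a path of $d$ edges. Attach the sources to an input of dimension $k$, and the sinks to an output of dimension $k$.

Choose a $j$-system $f_j$ and a number $\nu_j>0$ for each $j\le k$, and set

$$\boxed{x^0_e=\sum_{j=1}^k\nu_j\,\mathbf 1[e\in f_j].}\tag{3}$$

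Call this choice *self-consistent* if each $f_j$ is the unique maximizer of $\prod_{e\in f}x_e^0$ among $j$-systems $f$.

**Theorem 3 (Self-consistent systems survive).** *Fix a self-consistent choice and $\delta>0$. For all large $d$ there is a target $T$ such that the following holds for all small $\lambda>0$. The objective*

$$J(w)=\tfrac12\|F_w-T\|^2+\tfrac\lambda2\|w\|^2$$

*on $\Gamma_d$ has an open forward-invariant set containing a local minimizer. Each trajectory in this set converges to a state with $\operatorname{rank}F=k$. In that state, every edge of the path replacing $e$ has capacity within $\delta$ of $x_e^0$.*

**The bound is exact.** Join source $u_b$ to sink $v_a$ whenever $a,b\ge1$ and $a+b\le k+1$. Let $f_j$ be the antidiagonal $a+b=j+1$. These systems share no edge, so together they use $1+2+\dots+k$ routes. Appendix D proves Theorem 3 and applies it to this graph.

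**Corollary 2 (Sharpness).** *For every $k\ge1$ and $\varepsilon>0$, there is an equal-depth linear network with square loss and weight decay that has the following property. From almost every point of a nonempty open set, gradient flow converges to a stable state with $\operatorname{rank}F=k$ in which:*

*(a) $\rho=N_k$, and some layer has a weight matrix of rank $N_k$;*

*(b) $I(X_i;X_{i+1})\ge\log N_k-\varepsilon$ at all but four interfaces;*

*(c) $\|w\|^2$ is at least $\frac{k+1}2-\varepsilon$ times the minimum for the same predictor on the same graph.*

In a fully connected chain, stationarity forces each layer to have rank at most $k$. Part (a) shows that this familiar effect of weight decay fails in sparse networks.

## 6 Gates and Kinks

Now let the hidden vertices be scalar ReLU neurons. We allow any number of scalar sources, including a constant source for biases. There are $n$ samples and $d_{\rm out}$ outputs, and $F_w$ denotes the array of their $nd_{\rm out}$ predictions. As before, $J=\ell(F_w)+\frac\lambda2\|w\|^2$ with $\lambda>0$.

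A *kink* is a pair consisting of a live hidden neuron and a sample on which its preactivation is zero. Let $K_{\mathcal A}$ count the kinks at neurons that lie strictly downstream of $\mathcal A$ along live edges.

**Theorem 4 (Routes, predictions and kinks).** *At every local minimum of $J$, every antichain satisfies*

$$\boxed{\operatorname{rank}S_{\mathcal A}\le nd_{\rm out}+K_{\mathcal A}.}\tag{4}$$

*Under the degree bound of Corollary 1 with $\Delta\ge2$, at most $nd_{\rm out}\Delta^L$ hidden neurons have a live edge to or from another hidden neuron. If each ReLU is replaced by a gate fixed in advance for each sample, then $\rho\le nd_{\rm out}$ at every stable state.*

The surviving ReLU network therefore has a size bounded independently of width. The exponential dependence on depth cannot be removed.

**Theorem 5 (Exponentially many routes).** *For every $L\ge3$ there is a ReLU network of equal depth $L$, with fan-in at most three, one output and four samples, whose square loss with weight decay has a strict local minimum with $\rho\ge2^{L-3}$.*

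With fixed gates, at most four routes could survive on the same graph. In the example, two kinks lock the three incoming weights of a neuron in fixed proportion, so that no incoming branch can shrink alone. Appendix E proves both theorems.

## 7 Related Work

**Routing and specialization.** Anonymous (2026) supply the capacity description, the free energy and the scalar classification from which we start. Shi et al. (2022) study how modes divide among parallel linear pathways. Saxe et al. (2022) analyze gated networks on graphs through a reduction to decoupled modes. Theorem 2 proves separation at all stable states for a large class of ungated graphs. Theorem 3 shows that it can fail outside that class.

**Width and rank under weight decay.** Linearity in a neuron's squared scale is a known tool for homogeneous networks (Haeffele and Vidal, 2017). Jacot et al. (2022) and Shenouda et al. (2024) show that solutions of fully connected networks *can be represented* with few neurons. Our bounds hold for *every* stable state on any graph, because we also use balance at neighboring vertices. Low-rank weights are known at stationary points of dense linear networks (Wang and Jacot, 2024) and at minimum-norm points of tree tensor networks (Furman et al., 2026). Dai et al. (2021) study global representation costs of linear architectures. We know of no earlier sharp bound on the routes at stable states of arbitrary graphs.

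**Tools.** The number $k(k+1)/2$ counts symmetric matrices, as it does in the rank bounds of Barvinok (1995) and Pataki (1998). Theorem 3 uses the path expansion of minors (Lindström, 1973). The local minimality argument in Theorem 5 follows the idea of partial smoothness (Lewis, 2002).

## 8 Conclusion

A linear network that carries $k$ signals can keep $k(k+1)/2$ independent routes and no more. On series–parallel graphs of equal depth the signals separate, while bridges let them share routes through cancellation. ReLU networks obey a related count in which each kink can hold one more route.

Our convergence statements use weight decay, and we have not proved that unregularized limits are stable. The examples in Corollary 2 are deep. We also leave open whether the excess norm of a stable state on an equal-depth graph is bounded by a factor depending only on $k$.

## A Stationarity and Convergence

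**First-order identities.** Let $\mathcal L$ be stationary at $w$. For a hidden vertex $u$, let $T_u$ be the sum of the products along input–output paths through $u$. Multiplying its incoming edges by $1+\epsilon$ changes $F$ by $\epsilon T_u$. The same is true of its outgoing edges. Hence $u$ is *balanced*:

$$\sum_{e\text{ into }u}r_e=\sum_{e\text{ out of }u}r_e=\langle\Lambda,T_u\rangle=:m_u.\tag{5}$$

Multiplying all edges that leave the input on the right by $I+\epsilon X$ changes $F$ by $\epsilon FX$. This variation and its counterpart at the output give

$$P:=\sum_{e\text{ out of input}}w_e^Tw_e=F^T\Lambda,\qquad P':=\sum_{e\text{ into output}}w_ew_e^T=\Lambda F^T.\tag{6}$$

**Second-order tests.** At a stationary point, second derivatives along a smooth family equal the Hessian on its tangent vectors. Let $w$ be stable, and let $w(\epsilon,\delta)$ pass through $w$ with both tangent vectors in $\ker dF$. The $2\times2$ Hessian of $\mathcal L$ along this family is positive semidefinite. In particular,

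$$\partial_\epsilon^2\mathcal L\ge0,\qquad\text{and}\qquad\partial_\epsilon^2\mathcal L=0\ \Longrightarrow\ \partial_\epsilon\partial_\delta\mathcal L=0.\tag{7}$$

**Proof of Proposition 1.** (a) The objective is coercive, so trajectories are bounded. Bounded analytic gradient trajectories converge to critical points, by Łojasiewicz's theorem (see Absil et al., 2005).

We use the following result of Lee et al. (2019). If a $C^1$ map has an everywhere invertible derivative, only a null set of points converges to fixed points with a Jacobian eigenvalue of modulus greater than one. The time-one map of the flow has Jacobian $e^{-\nabla^2J}$ at a critical point. Thus almost every limit has $\nabla^2J\succeq0$. Put $\Lambda=-\nabla\ell(F)/\lambda$. Then $\nabla J=\lambda\nabla\mathcal L$, and $\nabla^2J=\lambda\nabla^2\mathcal L$ as quadratic forms on $\ker dF$.

(b) Each edge leaving the input vanishes on $\ker F$. Otherwise, shrinking all these edges on $\ker F$ would lower the norm and preserve $F$. Similarly, each edge entering the output has image in $\operatorname{im}F$. After restriction, $F$ is invertible, so the variations $FX$ make $dF$ surjective. The Lagrange multiplier rule and its second-order necessary condition give stability. ∎

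## B Proof of the Route Bound

Fix an antichain $\mathcal A$ and $h\in\mathbb R^{\mathcal A}$. The *rescaling by $h$* multiplies all edges entering or leaving each $u\in\mathcal A$ by $\sqrt{1+\epsilon h_u}$. A live path meets $\mathcal A$ at most once. Therefore

$$F(\epsilon)=F+\epsilon M_h,\qquad\tfrac12\|w(\epsilon)\|^2=\tfrac12\|w\|^2+\epsilon\langle\Lambda,M_h\rangle,\qquad M_h=\sum_{u\in\mathcal A}h_uT_u,\tag{8}$$

where the second identity uses (5).

**Lemma 1 (Invisible rescalings).** *If $w$ is stable and the rescaling by $h$ preserves $F$ for small $\epsilon$, then $h^TS_{\mathcal A}=0$.*

*Proof.* Columns indexed by $\mathcal A$ are zero, so fix a hidden vertex $v\notin\mathcal A$. After rescaling, multiply its incoming edges by $e^\delta$ and its outgoing edges by $e^{-\delta}$. The predictor is constant on this family. Hence $\mathcal L$ equals $\frac12\|w(\epsilon,\delta)\|^2$ up to a constant, and this is affine in $\epsilon$. By (7), its mixed derivative vanishes.

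Its $\delta$-derivative at $\delta=0$ is the incoming capacity of $v$ minus the outgoing capacity. The live edges between $v$ and $\mathcal A$ all point into $v$ or all point out of $v$, since $\mathcal A$ is an antichain. The mixed derivative is therefore $\pm\sum_uh_u(S_{\mathcal A})_{uv}$. ∎

**Reduction to the active modes.** If $Fx=0$, then $x^TPx=0$ by (6), so every edge leaving the input annihilates $x$. Conversely, $Px=0$ implies $Fx=0$. The same argument applies to $P'$ and $F^T$. Thus each $T_u$ vanishes on $\ker F$ and has image in $\operatorname{im}F$.

Use singular vectors of $F$ as bases of its row and column spaces. Then $F$ is a positive diagonal $k\times k$ matrix, and $T_u,P,P'$ are $k\times k$ matrices with $P,P'\succ0$. Let $\Lambda_0$ be the corresponding block of $\Lambda$. Equation (6) gives $F\Lambda_0=P$ and $\Lambda_0F=P'$.

It follows that $PF=FP'$ and, by transposition, $FP=P'F$. Hence $F^2P=FP'F=PF^2$, so $P$ commutes with $F$. Consequently $\Lambda_0=F^{-1}P$ is symmetric and positive definite.

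**Lemma 2 (No skew rescalings).** *If $w$ is stable and $M_h$ is skew-symmetric in these bases, then $M_h=0$.*

*Proof.* Write $M=M_h$ and define the skew matrix $\Omega_{ij}=-M_{ij}/(\sigma_i+\sigma_j)$. Then $M=-(\Omega F+F\Omega)$.

Rescale by $h$. Then multiply the input edges on the right, and the output edges on the left, by $e^{\epsilon\Omega}$, extended by the identity on the orthogonal complements. These rotations preserve the norm. So does the rescaling, by (8), because $\langle\Lambda_0,M\rangle=0$. The new predictor is

$$e^{\epsilon\Omega}(F+\epsilon M)e^{\epsilon\Omega}=F-\frac{\epsilon^2}2\left(\Omega^2F+2\Omega F\Omega+F\Omega^2\right)+O(\epsilon^3).$$

The curve is therefore tangent to $\ker dF$, and

$$\partial_\epsilon^2\mathcal L=\operatorname{tr}(P\Omega^2)+\operatorname{tr}(P'\Omega^2)-2\operatorname{tr}(\Lambda_0\Omega F\Omega^T).$$

If $\Omega\ne0$, the first two terms are negative and the last is nonpositive. This contradicts (7). ∎

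**Proof of Theorem 1.** The linear map $h\mapsto M_h+M_h^T$ takes values in a space of dimension $N_k$. On its kernel, Lemma 2 gives $M_h=0$, and Lemma 1 then gives $h^TS_{\mathcal A}=0$. Hence $\operatorname{rank}S_{\mathcal A}\le N_k$. ∎

**Proof of Corollary 1.** (a) An interface at the input or output has zero mutual information. At any other interface, take $\mathcal A$ to be the live vertices of layer $i$. The joint law $p_{uv}$ is proportional to a submatrix of $S_{\mathcal A}$.

Let $p_u,q_v$ be its positive marginals, and put $R_{uv}=p_{uv}/\sqrt{p_uq_v}$. Cauchy–Schwarz gives $\|R\|_{\rm op}\le1$. By Jensen's inequality,

$$I(X_i;X_{i+1})\le\log\sum_{u,v}\frac{p_{uv}^2}{p_uq_v}=\log\|R\|^2\le\log\operatorname{rank}R\le\log N_k.$$

(b) Let $\mathcal A$ be an antichain of the stated vertices. No row of $S_{\mathcal A}$ is zero, so every row has a nonzero entry in any chosen column basis. Each column has at most $\Delta$ nonzero entries. Thus

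$$|\mathcal A|\le\Delta\operatorname{rank}S_{\mathcal A}.\tag{9}$$

Dilworth's theorem (1950) says that a finite poset whose antichains have size at most $q$ is a union of $q$ chains. Apply it to reachability along live edges, with $q=\Delta N_k$. Each chain extends to an input–output path. ∎

## C Specialization on Series–Parallel Graphs

**Proof of Theorem 2.** We show by induction that a stable state of a block of depth $d$ satisfies

$$P=(F^TF)^{1/d},\qquad P'=(FF^T)^{1/d}.\tag{10}$$

By balance, all layers have the same total capacity, so (10) implies (2). For a single edge, (10) is immediate.

Each of the two sub-blocks of a composition is itself stable, as we see by varying only its weights. In a parallel composition its multiplier is $\Lambda$. In a series composition $F=F_2F_1$, the multipliers are $F_2^T\Lambda$ and $\Lambda F_1^T$. Subscripts below refer to the sub-blocks.

**Series composition.** Equation (6) gives $P_1'=F_2^T\Lambda F_1^T=P_2=:Z$. By induction, the polar decompositions are $F_1=Z^{d_1/2}O_1$ and $F_2=O_2Z^{d_2/2}$. Here $O_1O_1^T=O_2^TO_2$ is the projection onto $\operatorname{im}Z$. Then $F=O_2Z^{d/2}O_1$, while $P=O_1^TZO_1$ and $P'=O_2ZO_2^T$. This proves (10).

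**Parallel composition.** Now $F=F_1+F_2$, $P=P_1+P_2$ and $P'=P_1'+P_2'$. Since the graph is simple, $d\ge2$. Let $(\sigma,p,q)$ be a singular triple of either block, so that its map sends $q$ to $\sigma p$ with $\sigma>0$. Equations (6) and (10) for that block give

$$\Lambda q=\sigma^{2/d-1}p,\qquad\Lambda^Tp=\sigma^{2/d-1}q.\tag{11}$$

If $d=2$, then $F_c=\Lambda P_c$ for $c=1,2$, so $F=\Lambda P$. Hence $F^TF=F^T\Lambda P=P^2$. Similarly $FF^T=P'^2$.

Let $d\ge3$. Take triples $(\sigma,p,q)$ of $F_1$ and $(\tilde\sigma,\tilde p,\tilde q)$ of $F_2$. If $\sigma\ne\tilde\sigma$, then (11) gives different singular values of $\Lambda$, so $p\perp\tilde p$ and $q\perp\tilde q$. Otherwise (11) gives $\langle p,\tilde p\rangle=\langle q,\tilde q\rangle=:t$. We show that $t=0$.

In block 1, multiply the input edges on the right by $I+\epsilon q\tilde q^T$ and the output edges on the left by $I+\epsilon\tilde pp^T$. This changes $F_1$ by

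$$\epsilon\sigma(\tilde pq^T+p\tilde q^T)+\epsilon^2\sigma\tilde p\tilde q^T.$$

The input capacity and the output capacity of the block each change by $\sigma^{2/d}(2t\epsilon+\epsilon^2)$. By (11), so does $\langle\Lambda,F_1\rangle$. Thus $\mathcal L$ is unchanged.

Make the same variation in block 2, with the two triples exchanged and $\epsilon$ replaced by $-\epsilon$. Again $\mathcal L$ is unchanged, and the first-order changes of $F_1$ and $F_2$ cancel.

Now multiply the first layer of block 1 by $e^\delta$ and its second layer by $e^{-\delta}$. This preserves $F$. Since $d\ge3$, the second layer does not depend on $\epsilon$. Therefore $\partial_\epsilon\partial_\delta\mathcal L=2t\sigma^{2/d}$, and (7) gives $t=0$.

The two maps thus have orthogonal row spaces and orthogonal column spaces. Adding their identities (10) completes the induction. ∎

## D Path Systems and Sharpness

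**Proof of Theorem 3.** Write $F=VGU$, where $U$ and $V$ collect the input and output weights and $G$ is the transfer matrix of the subdivided core. For an edge $e$ of $H$, let $g_e$ be the product of the weights on its path, and put $x_e=|g_e|^{2/d}$. The squared weights on that path sum to at least $dx_e$. Define

$$\pi_j(x)=\prod_{e\in f_j}x_e,\qquad D_j(G)=\sigma_1(G)\cdots\sigma_j(G).$$

Constants $C$ below do not depend on $d$.

Let $\mathcal B=\{x\ge0:\|x-x^0\|_\infty\le\delta\}$. Shrink $\delta$ so that, throughout $\mathcal B$, each $f_j$ remains the unique maximizer and $\pi_j>0$.

**Minors.** Each $j\times j$ minor of $G$ is a signed sum of the products $\prod_{e\in f}g_e$ over the $j$-systems $f$ with the given endpoints (Lindström, 1973). Also, $D_j(G)$ is the operator norm of the matrix of these minors. For large $d$, the term $f_j$ dominates all the others together. Hence

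$$\tfrac12\pi_j(x)^{d/2}\le D_j(G)\le C\pi_j(x)^{d/2}\qquad(x\in\mathcal B).\tag{12}$$

**The target.** Give every weight on the path $e$ the value $\sqrt{x_e^0}$, and call the resulting matrix $G^0$. Set $T=\operatorname{diag}(\sigma_1(G^0),\dots,\sigma_k(G^0))$. Taking the leading singular vectors of $G^0$ for $U$ and $V$ gives weights $w^0$ with

$$F_{w^0}=T,\qquad\|w^0\|^2=2k+d\sum_ex_e^0.$$

Let $\lambda$ be small enough that $\lambda(\|w^0\|^2+1)\le\sigma_k(T)^2/4$.

**A trapping region.** Suppose $x(w)\in\mathcal B$ and $J(w)\le\frac\lambda2(\|w^0\|^2+1)$. Then

$$\|w\|^2\le\|w^0\|^2+1\le Cd,\qquad\|F-T\|\le\tfrac12\sigma_k(T).\tag{13}$$

In particular, $\sigma_i(F)\ge\sigma_i(T)/2$ for all $i\le k$. Since $D_j$ is submultiplicative,

$$2^{-j}D_j(G^0)\le D_j(F)\le(Cd)^jD_j(G).$$

Combining this with (12), and using the norm bound in (13), gives

$$\log\pi_j(x)\ge\log\pi_j(x^0)-\frac{C\log d}d,\qquad\sum_ex_e\le\sum_ex_e^0+\frac{2k+1}d.\tag{14}$$

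By (3),

$$\Psi(x):=\sum_ex_e-\sum_j\nu_j\log\pi_j(x)=\sum_e\left(x_e-x_e^0\log x_e\right),$$

where the logarithmic term is omitted when $x_e^0=0$. This continuous function has its unique minimum on $\mathcal B$ at $x^0$. By (14), $\Psi(x)-\Psi(x^0)\le C(\log d)/d$. Hence $\|x-x^0\|_\infty<\delta/2$ for large $d$.

It follows that the open set

$$\mathcal O=\left\{w:\|x(w)-x^0\|_\infty<\delta,\ \ J(w)<\tfrac\lambda2(\|w^0\|^2+1)\right\}$$

is forward invariant. It contains $w^0$. It also contains a minimizer of the coercive function $J$ on the closed set $\{x(w)\in\mathcal B\}$, which is therefore a local minimizer.

Every trajectory in $\mathcal O$ converges, and its limit has rank $k$ by (13). By (5), all edges on the path $e$ have the same limiting capacity, which must equal $x_e$. ∎

**Proof of Corollary 2.** Use the triangular graph of Section 5, with $\nu_j=e^{-\eta j^2}$ and $\eta>0$. The edge $(a,b)$ has level $a+b-1$ and belongs only to the system of that level.

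Consider any $j$-system, with levels $n_1,\dots,n_j$. Its rows are distinct and so are its columns, so $\sum_in_i\ge j^2$. Consequently $\sum_in_i^2\ge j^3$, with equality only when all levels equal $j$. The product of its values $x^0_e$ is $\exp(-\eta\sum_in_i^2)$, which $f_j$ uniquely maximizes. The choice is thus self-consistent.

Apply Theorem 3 with small $\eta$, small $\delta$ and large $d$, so that $L=d+2$. Almost every limit is stable by Proposition 1. All $N_k$ routes have capacities in $[e^{-\eta k^2}-\delta,\,1+\delta]$.

At the $d-2$ interfaces inside these routes, the weight matrix is diagonal of rank $N_k$. Together with Theorem 1, this proves (a). The mutual information there is the entropy of a nearly uniform law on $N_k$ routes, which proves (b).

For (c), we have $\|w\|^2\ge dN_k(e^{-\eta k^2}-\delta)$. The entries of $G^0$ are at most one, so (13) gives $\sigma_1(F)\le2k$. Send the $i$th singular mode of $F$ along the $i$th route of $f_k$, with norm $\sigma_i(F)^{1/L}$ on each edge. This realizes $F$ with squared norm at most $Lk(2k)^{2/L}$. The ratio of these two bounds tends to $N_k/k=(k+1)/2$ as $\eta,\delta\to0$ and $d\to\infty$. ∎

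## E Gated and ReLU Networks

**Proof of Theorem 4.** The proof of Lemma 1 uses only that the predictions are constant on its two-parameter family. It applies unchanged to fixed gates. It also applies at a local minimum of a ReLU network. Indeed, positive homogeneity makes the $\delta$-variation preserve predictions, and $J$ on the family is a constant plus $\frac\lambda2\|w(\epsilon,\delta)\|^2$.

With fixed gates, the predictions are affine in $\epsilon h$. They are therefore constant on a subspace of codimension at most $nd_{\rm out}$, which proves the last claim.

For ReLU, first freeze the gates at their current values. The downstream preactivations are then affine in $\epsilon h$ as well. Require that the predictions and the $K_{\mathcal A}$ zero preactivations stay fixed. This defines a subspace of codimension at most $nd_{\rm out}+K_{\mathcal A}$.

For $h$ in this subspace and small $\epsilon$, the ReLU network agrees with the frozen network, by induction in topological order. Preactivations in $\mathcal A$ are multiplied by positive numbers. Downstream, nonzero preactivations keep their signs and zero ones remain zero. All others are unchanged. Lemma 1 now gives (4).

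For the count, let $\mathcal A$ consist of the hidden neurons with a live hidden predecessor and no live hidden successor. This is an antichain with $K_{\mathcal A}=0$, so (9) gives $|\mathcal A|\le\Delta nd_{\rm out}$. Each neuron being counted reaches $\mathcal A$ along at most $L-2$ live edges. Their number is at most

$$|\mathcal A|\left(1+\Delta+\dots+\Delta^{L-2}\right)\le nd_{\rm out}\Delta^L.\qquad∎$$

**Proof of Theorem 5.** We choose the weights and activations first, and then the data.

**The network.** Take a complete binary tree with levels $0,\dots,D$, where $D=L-2$. Its root feeds the output with weight $1$. A neuron at level $j\ge1$ feeds its parent with weight $-2^{-j}$. Thus its outgoing capacity is $m_j=4^{-j}$.

Each tree neuron at level $j$ also has a private *feeder*: a path of $D+1-j$ edges from its own scalar source. The feeder weights are positive. Their squares equal $m_j-2m_{j+1}=m_j/2$ for $j<D$, and $m_D$ at the leaves. All input–output paths have length $L$. Call these weights $w_*$.

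**The data.** Even levels will be active on samples $\{1,2\}$ and odd levels on $\{3,4\}$. Each tree neuron will have zero preactivation on its other pair. Set $\beta_0=\eta_0=1$ and

$$\beta_{j+1}=2^{-j-2}\eta_j,\qquad\eta_{j+1}=2^{-j-1}\beta_j.$$

For a neuron $v$ at level $j$, let $a_v\in\mathbb R^4$ vanish off its active pair. On that pair it equals $\frac{m_j}{3\beta_j}(2,1)$ for the root and for first children, and $\frac{m_j}{3\beta_j}(1,2)$ for second children.

Choose the source data so that the feeder contributes

$$p_v=a_v+2^{-j-1}(a_{v'}+a_{v''})$$

to the preactivation of $v$, where $v',v''$ are its children. At a leaf, take $p_v=a_v$. For internal $v$, all entries of $p_v$ are positive, so the feeder neurons are strictly active. The preactivation and the activation of $v$ both equal $a_v$.

The prediction is $F_*=(\frac23,\frac13,0,0)$. Put $\Lambda=(1,1,-1,-1)$, $\lambda=\frac12$ and $Y=F_*+\lambda\Lambda$. We use the normalized objective

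$$J=\tfrac1{2\lambda}\|F-Y\|^2+\tfrac12\|w\|^2.$$

**Stationarity.** Let $z(w)$ collect the two preactivations of each internal tree neuron on its inactive pair. The corresponding values at the leaves vanish for all weights.

Define a smooth network by replacing the ReLU at each coordinate $z_\kappa$ with $(z_\kappa+y_\kappa)/2$, where $y_\kappa$ is a new variable, and freezing all other gates. Call its objective $\hat J(w,y)$ and its preactivations $\hat z(w,y)$. Near $w_*$,

$$J(w)=\hat J(w,|z(w)|),\qquad z(w)=\hat z(w,|z(w)|).$$

At $(w_*,0)$, let $b_v$ be the derivative of $\langle\Lambda,F\rangle$ with respect to the activation of $v$. Backpropagation gives $b_v=\beta_j$ on the active pair and $b_v=-\eta_j$ on the other pair. Hence

$$\partial_{y_\kappa}\hat J=\eta_j/2>0.$$

For the outgoing edge $e$ of $v$, we have $w_e\partial_e\langle\Lambda,F\rangle=\langle b_v,a_v\rangle=m_j$. For a feeder edge, the same quantity is $m_j-2m_{j+1}$, or $m_D$ at a leaf. In each case it equals $w_e^2$. Thus $\nabla_w\hat J(w_*,0)=0$.

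**Reduction to the kinks.** The two children of a neuron have linearly independent activations on its inactive pair. The derivative of $\hat z(\cdot,0)$ with respect to the negative tree weights is therefore block triangular and invertible. So $\mathcal M=\{\hat z(\cdot,0)=0\}$ is a smooth manifold near $w_*$, parametrized by the feeder weights and the output weight. On $\mathcal M$ we have $z=0$.

Since $\|\hat z(w,0)\|\le C\|z(w)\|$, each nearby $w$ lies within $C'\|z(w)\|$ of some $w'\in\mathcal M$. Use $\partial_y\hat J>0$, and the fact that $\nabla_w\hat J$ tends to zero at $(w_*,0)$. For some $c>0$ and all $w$ close enough to $w_*$,

$$J(w)\ge\hat J(w,0)+2c\|z(w)\|\ge J(w')+c\|z(w)\|.$$

It remains to show that $w_*$ is a strict local minimum on $\mathcal M$.

**Convexity on the kinks.** Use the logarithms of the feeder weights and the output weight as coordinates. By induction from the leaves, the activation of $v$ on $\mathcal M$ is $e^{\theta_v}a_v$, where $\theta_v$ is the total logarithmic change of its feeder weights. The weight from a child $v'$ to $v$ is multiplied by $e^{\theta_v-\theta_{v'}}$.

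Every $\log|w_e|$ is thus affine in the coordinates, so $\|w\|^2$ has a positive definite Hessian. Moreover, $F=e^\theta F_*$ for a linear function $\theta$ of the changes in these coordinates. The second derivative of the data term in $\theta$ at $w_*$ is

$$\lambda^{-1}\|F_*\|^2-\langle\Lambda,F_*\rangle=\tfrac{10}9-1>0.$$

Hence $J|_{\mathcal M}$ is stationary at $w_*$ with a positive definite Hessian, and $w_*$ is a strict local minimum of $J$.

Finally, the $2^{D-1}$ tree neurons at level $D-1$ form an antichain, and each has a leaf adjacent to no other member. Therefore $\rho\ge2^{D-1}=2^{L-3}$. ∎
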